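\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\def\R{\mathbb{R}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\eps{\varepsilon}
\def\vp{\varphi}
\def\sgn{\operatorname{sgn}}
\def\Id{\operatorname{Id}}
\def\pr{\operatorname{pr}}

\title{Spaces of singular minimizers on the sub-Finsler Cartan group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the Cartan group with the $\ell_\infty$ sub-Finsler structure, and two points joined by a singular trajectory, i.e., a trajectory with one control identically equal to $1$ or to $-1$. We determine the topology of the space of all length minimizers between two such points. This space is contractible or homotopy equivalent to a sphere, and an explicit family of semi-algebraic hypersurfaces decides which case occurs. Spheres of every dimension occur on open sets of endpoints. For almost every such pair of points, the space is homeomorphic to the Hilbert cube or to the product of a sphere and the Hilbert cube.
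\end{abstract}

\section{Introduction}

Carnot groups with polyhedral norms arise as asymptotic cones of finitely generated nilpotent groups~\cite{Pansu}. In these spaces shortest paths are far from unique. Every trajectory whose control stays in one face of the unit ball is a minimizer, and the endpoints of such trajectories fill a set with nonempty interior.

For the $\ell_\infty$ norm on the Cartan group, the free Carnot group of rank 2 and step 3, this set was studied by Ardentov, Le Donne and Sachkov~\cite{ALS1}. They call the trajectories in question singular. They show that the set attained by singular trajectories in a given time is semi-algebraic, and that each of its points is reached by a piecewise constant control with at most four switchings.

We ask what the set of \emph{all} minimizers to such a point looks like. Can one minimizer be deformed into any other through minimizers? What is the homotopy type of the space they form? In the $\ell_\infty$ plane and in the $\ell_\infty$ Heisenberg group the endpoint conditions for singular trajectories are linear in the control, so this space is convex. The Cartan group adds a quadratic condition, and the answer changes.

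\bigskip

Let $\Omega(q)$ be the space of minimizers from the identity to a point $q$, with the uniform topology. \emph{For endpoints $q$ of singular trajectories} we prove the following.
\begin{itemize}
\item The space $\Omega(q)$ is contractible or homotopy equivalent to a sphere $S^k$, $k\ge0$ (Theorem~\ref{th:homotopy}). In particular, it has at most two connected components. The case that occurs, and the number $k$, are found from explicit equations and inequalities (Proposition~\ref{prop:walls}).
\item For almost every such $q$, the space $\Omega(q)$ is homeomorphic to the Hilbert cube $Q=[0,1]^{\mathbb N}$ or to $S^k\times Q$ (Theorem~\ref{th:homeo}).
\item Every $k\ge 0$ occurs on a nonempty open set of points $q$. On the unit sphere, large values of $k$ occur only near the abnormal manifold (Theorem~\ref{th:all}, Proposition~\ref{prop:bound}).
\end{itemize}
The analysis in~\cite[Sec.~6.2]{ALS1} produces a family of extremals with arbitrarily many switchings. Those with more than three switchings are discarded there, since they do not reach the boundary of the attainable set. We show that the endpoints of this family are the only places on a line parallel to the $v$-axis, inside the attainable set, where the homotopy type of $\Omega(q)$ can change. We also prove the formula for the cut time that is obtained numerically in~\cite{ALS1} (Corollary~\ref{cor:cut}).

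The text is organized as follows. Sec.~2 presents $\Omega(q)$ as a level set of a squared norm on a compact convex set. Sec.~3 finds in this convex set a chain of finite-dimensional balls and spheres formed by two-valued controls. In Sec.~4 we minimize the squared norm on each ball and find its critical points. Sec.~5 shows that each superlevel set has the homotopy type of the union of the balls that it contains. The classification is proved in Sec.~6 and made explicit in Sec.~7. Sec.~8 lists open questions.

\bigskip

The closest earlier results concern the number of arcs of minimizers. See~\cite{BBLDS} for low-dimensional examples and~\cite{ALS2} for the Cartan group, where it is shown that a minimizer which is not singular has at most 14 arcs. We do not treat the endpoints of such minimizers. A discrete trade-off between length and number of arcs in the Engel group is used by Bodart~\cite{Bodart}.

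On the topological side, Agrachev, Gentile and Lerario~\cite{AGL} study horizontal paths of bounded energy in sub-Riemannian Carnot groups of step 2. In the Heisenberg group they find homotopy spheres whose dimension grows with the energy bound. The spheres in the present paper consist of length minimizers only. Deformations through trajectories of a control system with fixed ends are studied in general in~\cite{CKS}, under the name of monotonic homotopy. We know of no earlier determination of the topology of $\Omega(q)$.

Several of our tools are classical. Lemma~\ref{lem:markov} is Markov's theorem on the $L$-problem of moments~\cite{KN}, and spheres of two-valued functions are familiar from the Hobby--Rice theorem~\cite{HR}. Lemma~\ref{lem:flow} is a version of the second deformation lemma of Morse theory~\cite{Chang}. We include the proofs of both lemmas.

\section{Problem statement. Reduction to a level set}

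We use the model of~\cite{ALS1}. The Cartan group is $M=\R^5_{x,y,z,v,w}$ with the left-invariant vector fields
$$
X_1=\frac{\partial}{\partial x}-\frac y2\frac{\partial}{\partial z}-\frac{x^2+y^2}{2}\frac{\partial}{\partial w},\qquad
X_2=\frac{\partial}{\partial y}+\frac x2\frac{\partial}{\partial z}+\frac{x^2+y^2}{2}\frac{\partial}{\partial v}.
$$
The set $\Omega(q)$ consists of the solutions to the problem
$$
\dot\gamma=u_1X_1+u_2X_2,\qquad \max(|u_1|,|u_2|)\le1,\qquad \gamma(0)=\Id,\quad \gamma(T)=q,\qquad T\to\min .
$$
A trajectory is \emph{singular} if $u_i\equiv1$ or $u_i\equiv-1$ for some $i$. By dilations and the symmetries of the square, it suffices to consider $u_2\equiv1$ and $T=1$. Denote by $\A\subset\{y=1\}\cong\R^4_{x,z,v,w}$ the set of endpoints of such trajectories. Since $\dot y=u_2$, the minimal time for $q\in\A$ is $1$, and every minimizer to $q$ has $u_2\equiv1$.

Write $u=u_1$ and $f(t)=\int_0^tu$. Then $f$ belongs to the compact convex set $\B$ of $1$-Lipschitz functions on $[0,1]$ vanishing at $0$. Integrals without limits are taken over $[0,1]$. Integration by parts gives the endpoint:
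\begin{equation}\label{endpoint}
x=f(1),\qquad z=\int f\,dt-\frac x2,\qquad w=\int tf\,dt-\frac x2-\frac{x^3}{6},\qquad v=\frac16+\frac12\int f^2dt .
\end{equation}
Similar formulas hold at intermediate times, so the trajectory depends continuously on $f$. We identify it with $f$. On $\B$ the uniform topology coincides with that of $L^2[0,1]$, whose inner product and norm are denoted by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

Fix $q\in\A$. Let $K\subset\B$ be the compact convex set of all $f$ whose endpoint has the same $x,z,w$ as $q$. Then
\begin{equation}\label{level}
\Omega(q)=\{f\in K\mid J(f)=c\},\qquad J(f)=\|f\|^2,\qquad c=2v-\tfrac13 .
\end{equation}
The strictly convex function $J$ has a unique minimizer $f_*$ on $K$. Put $c_*=J(f_*)$ and
$$
K_{\ge c}=\{f\in K\mid J(f)\ge c\},\qquad K_{>c}=\{f\in K\mid J(f)>c\}.
$$

\begin{lemma}\label{lem:radial}
If $c=c_*$, then $\Omega(q)$ is a point. If $c>c_*$, then $\Omega(q)$ is a strong deformation retract of $K_{\ge c}$.
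\end{lemma}
\begin{proof}
The first claim is clear. For $g\in K_{\ge c}$, $c>c_*$, the function $J$ strictly increases along the segment from $f_*$ to $g$. So it equals $c$ at exactly one point of the segment, and this point depends continuously on $g$. Slide $g$ to it.
\end{proof}

\begin{remark}
Every linear automorphism of the first layer extends to an automorphism of $M$. So our results apply to any norm whose unit circle contains a maximal segment, for the endpoints of trajectories with control in that segment. Indeed, all minimizers to such a point have control in the segment, and a linear map takes the segment to $\{|u_1|\le1,\ u_2=1\}$.
\end{remark}

\section{Two-valued controls}

For $n\ge0$ and $\eps=\pm1$, let $P_n^\eps\subset\B$ be the compact set of functions with controls
\begin{equation}\label{param}
u=(-1)^i\eps\ \text{ on }(t_i,t_{i+1}),\qquad 0=t_0\le t_1\le\dots\le t_n\le t_{n+1}=1 .
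\end{equation}
If all the inequalities are strict, we say that $f$ has \emph{type} $(n,\eps)$. The set $P_n=P_n^+\cup P_n^-$ corresponds to the controls with values $\pm1$ and at most $n$ switchings, and $P_n^+\cap P_n^-=P_{n-1}$ for $n\geq1$.

Define the moment map and its image, a convex body in $\R^n$:
$$
\pi_n(f)=\Big(\int t^i\dot f\,dt\Big)_{0\le i<n},\qquad C_n=\pi_n(\B).
$$
By~\eqref{endpoint}, $K$ is a fiber of $\pi_3$. For $h\in L^2$ put $F_h(t)=\int_t^1h$. If $\pi_n(f)=\pi_n(g)$ and $p$ is a polynomial of degree less than $n$, then
\begin{equation}\label{parts}
\langle h,g-f\rangle=\int(F_h+p)(\dot g-\dot f)\,dt .
\end{equation}

\begin{lemma}\label{lem:markov}
Let $n\ge1$.
\begin{itemize}
\item[$(a)$] We have $\pi_n(f)\in\partial C_n$ if and only if $f\in P_{n-1}$. In this case $f$ is the only point of its fiber.
\item[$(b)$] The map $\pi_n:P_n^\eps\to C_n$ is a homeomorphism.
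\end{itemize}
\end{lemma}
\begin{proof}
$(a)$ The point $\pi_n(f)$ lies on $\partial C_n$ exactly when $f$ maximizes $\int p\dot g$ over $g\in\B$ for some nonzero polynomial $p$ of degree less than $n$. The only maximizer has $\dot f=\sgn p$, and the functions of this form are the elements of $P_{n-1}$.

$(b)$ The line in $\R^{n+1}$ over an interior point of $C_n$ meets $\partial C_{n+1}$ in exactly two points. By $(a)$, the corresponding fiber of $\pi_n$ contains exactly two elements of $P_n$, each with $n$ switchings. Such an element has the control $\pm\sgn\prod_i(t-t_i)$, so it maximizes $\pm\int t^n\dot g$ on the fiber. The two elements have different values of this moment, hence opposite signs. Thus exactly one of them lies in $P_n^\eps$. Together with $(a)$, this shows that the map is a continuous bijection of compact sets.
\end{proof}

If $K$ meets $P_2$, then $K$ is a point. \emph{Until the end of Sec.~5 we assume that $K\cap P_2=\emptyset$}, so that $\pi_3(K)$ is an interior point of $C_3$. Put
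$$
D_n^\eps=K\cap P_n^\eps\quad(n\ge3),\qquad \Sigma_n=K\cap P_n\quad(n\ge2).
$$
We call the sets $D_n^\eps$ \emph{cells}.

\begin{corollary}\label{cor:cells}
The cell $D_n^\eps$ is a closed ball of dimension $n-3$ with boundary $\Sigma_{n-1}$, and $\Sigma_n=D_n^+\cup D_n^-$ is a sphere of dimension $n-3$. There is a continuous retraction $r_n^\eps:K\to D_n^\eps$ such that $\pi_n\circ r_n^\eps=\pi_n$. As $n\to\infty$, the maps $r_n^\eps$ converge uniformly to the identity.
\end{corollary}
\begin{proof}
The set $\pi_n(K)$ is the section of $C_n$ by an affine subspace of codimension 3 that meets the interior of $C_n$. So all claims but the last follow from Lemma~\ref{lem:markov}. Further, $|(r_n^\eps f)(t)-f(t)|$ is at most twice the $L^1$-distance from the indicator of $[0,t]$ to the polynomials of degree less than $n$. This distance tends to zero uniformly in $t$, because these indicators form a compact subset of $L^1$.
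\end{proof}

\section{Zigzags}

\subsection{First variation}

The switching times $t_1<\dots<t_n$ of a two-valued control divide $[0,1]$ into \emph{arcs}. The first and the last arcs are \emph{outer}, and the others are \emph{inner}.

\begin{definition}
A function $f\in\B$ of type $(n,\eps)$, $n\ge3$, is a \emph{zigzag} if any two inner arcs with the same value of the control have the same duration. The durations of the outer arcs are arbitrary.
\end{definition}

Let $T_\pm$ be the duration of the inner arcs of a zigzag on which $u=\pm1$. Put
$$
\sigma=\frac{T_+-T_-}{T_++T_-}\in(-1,1),\qquad 2A=(1-\sigma)T_+=(1+\sigma)T_- .
$$
There is an affine function $\ell$ of slope $\sigma$ such that $e=f-\ell$ equals $A$ at the switchings from $1$ to $-1$, and $-A$ at the other switchings. We call the first arc \emph{short}, \emph{full} or \emph{long} according as $|e(0)|<A$, $|e(0)|=A$ or $|e(0)|>A$. The last arc is classified in the same way by $e(1)$.

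The \emph{switching function} $\vp(t)=-\int_{t_1}^te$ has the form $F_f+p$ with $\deg p\le2$. It vanishes at every $t_i$, since $e$ has zero mean on each inner arc. Hence on each arc
\begin{equation}\label{phi}
\vp=\frac{A^2-e^2}{2(u-\sigma)},
\end{equation}
and $u\vp>0$ exactly where $|e|<A$.

\begin{lemma}\label{lem:first}
\begin{itemize}
\item[$(a)$] Every minimizer of $J$ on a cell is a zigzag.
\item[$(b)$] Let $f\in K$ be a zigzag of type $(n,\eps)$. Then $J$ takes values less than $J(f)$ on $D_{n+2}^\eps$. The same is true on $D_{n+1}^{-\eps}$ if the first arc is short, and on $D_{n+1}^{\eps}$ if the last arc is short.
\end{itemize}
\end{lemma}
\begin{proof}
$(a)$ Let the minimizer $f$ have exactly $n\ge3$ switchings, and vary their times. The derivatives of $\pi_3$ and $J$ with respect to $t_i$ are $\pm2(1,t_i,t_i^2)$ and $\pm4F_f(t_i)$, with the same sign. The differential of $\pi_3$ has rank 3. By the Lagrange multiplier rule, there is a polynomial $p$ of degree at most 2 such that $F_f+p$ vanishes at all $t_i$.

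Thus $e=f-\dot p$ has zero mean on each inner arc. It is affine there, so $e(t_{i+1})=-e(t_i)$. Its slopes on two consecutive inner arcs are $1-\ddot p$ and $-1-\ddot p$, which cannot both vanish. Hence $e(t_1)\ne0$, the two slopes have opposite signs, and the inner arcs have the durations $2|e(t_1)|/(1\mp\ddot p)$.

$(b)$ Let $t_*$ be the midpoint of an inner arc, or the end $0$ or $1$ of a short outer arc. Reverse the sign of $u$ on an interval of small length $\delta$ with one end at $t_*$. By the inverse function theorem, we can restore the value of $\pi_3$ by shifting $t_1,t_2,t_3$ by $O(\delta)$. We obtain $g\in K$ in the required cell, with $\|g-f\|=O(\delta)$. Since $\vp$ is Lipschitz and vanishes at the $t_i$, formulas \eqref{parts} and \eqref{phi} give
$$
J(g)-J(f)=2\int\vp\,(\dot g-\dot f)\,dt+\|g-f\|^2=-4\delta|\vp(t_*)|+O(\delta^2)<0 .\qedhere
$$
\end{proof}

\subsection{Global minimality}

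To a zigzag $f\in K$ of type $(n,\eps)$ we assign the cell obtained by allowing one additional arc at each end where the outer arc is not short:
$$
D(f)=\begin{cases}
D_n^\eps&\text{if both outer arcs are short,}\\
D_{n+1}^{-\eps}&\text{if only the last arc is short,}\\
D_{n+1}^{\eps}&\text{if only the first arc is short,}\\
D_{n+2}^{-\eps}&\text{if neither is short.}
\end{cases}
$$

\begin{prop}\label{prop:min}
A zigzag $f\in K$ is the unique minimizer of $J$ on $D(f)$. In particular, $K$ contains at most one zigzag of each type.
\end{prop}
\begin{proof}
Let $g\in D(f)$ and $h=g-\ell$. Denote by $\nu_h(s)$ and $\nu_e(s)$ the numbers of times at which $h$ and $e$ take the value $s$. Statements about these numbers are meant for almost all $s$.

Both functions have the slopes $1-\sigma$ and $-1-\sigma$ only, so $|\dot h|+\sigma\dot h=|\dot e|+\sigma\dot e=1-\sigma^2$. They also agree at $t=0$ and $t=1$. A change of variables on each arc gives, for continuous $\psi$,
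\begin{equation}\label{coarea}
(1-\sigma^2)\int\big(\psi(h)-\psi(e)\big)\,dt=\int_\R\psi\,(\nu_h-\nu_e)\,ds .
\end{equation}
The difference $h-e=g-f$ is orthogonal to affine functions. So \eqref{coarea} vanishes for affine $\psi$, and
\begin{equation}\label{calib}
(1-\sigma^2)\big(J(g)-J(f)\big)=\int_\R(s^2-A^2)(\nu_h-\nu_e)\,ds .
\end{equation}
We show that the integrand is nonnegative.

\emph{Levels $|s|<A$.} Write $g$ in the form \eqref{param} for the cell $D(f)$, allowing arcs of zero duration. Apart from the additional arcs, each arc of $h$ has a partner among the arcs of $e$, and it crosses the level $s$ at most once. The inner arcs of $e$ cross this level, and so do its outer arcs that are not short.

Suppose that the first arc of $e$ ascends. If it is short and misses the level $s$, then $s<e(0)$, and its partner, which ascends from $e(0)$, misses the level too. If it is not short, then the additional arc of $h$ descends from $e(0)\le-A$ and misses the level. A descending first arc and the last arc are treated in the same way. Thus no additional arc crosses the level $s$, and an arc of $h$ crosses it only if its partner does. In particular, $\nu_h(s)\le\nu_e(s)$.

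\emph{Levels $|s|>A$.} Here $\nu_e(s)$ is the number of ends $t\in\{0,1\}$ such that $s$ separates $e(t)$ from $[-A,A]$. If $h(t_*)\in[-A,A]$ for some $t_*$, then each such end forces a crossing of the level $s$ by $h$ between that end and $t_*$. Hence $\nu_h(s)\ge\nu_e(s)$.

Such a time $t_*$ exists. Otherwise we have, say, $\mu=\max h<-A$. The same argument, with $t_*$ a maximum point of $h$, gives $\nu_h\ge\nu_e$ on $(-\infty,\mu)$. On $(\mu,\infty)$ we have $\nu_h=0$, while $\nu_e>0$ on $(-A,A)$. So \eqref{coarea} is negative for $\psi(s)=s-\mu$, a contradiction.

We have proved that $J(g)\ge J(f)$. Suppose that equality holds. Then $\nu_h=\nu_e$ on $(-A,A)$, so the partner of each inner arc of $e$ covers $(-A,A)$. Thus at the switching of $h$ corresponding to $t_i$ we have $h\ge A$ if $e(t_i)=A$, and $h\le-A$ if $e(t_i)=-A$. Therefore the total variation of $h$ is at least that of $e$, with equality only if all these values are $\pm A$ and the additional arcs have zero duration. The total variations are equal by \eqref{coarea} with $\psi=1$. Hence $h=e$.
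\end{proof}

\begin{corollary}\label{cor:values}
The values of $J$ at the zigzags in $K$ are exactly the minima of $J$ on the cells. They form a sequence $c_1>c_2>\dots$ converging to $c_*$. Each of these values is taken at finitely many zigzags.
\end{corollary}
\begin{proof}
The first claim follows from Lemma~\ref{lem:first}$(a)$ and Proposition~\ref{prop:min}. By Lemma~\ref{lem:first}$(b)$, all these values exceed $c_*$. Since $r_n^\eps(f_*)\to f_*$, for each $c>c_*$ only finitely many cells lie in $K_{\ge c}$. By Proposition~\ref{prop:min}, the set $K_{\ge c}$ then contains finitely many zigzags.
\end{proof}

\subsection{Critical points}

We call $f\in K$ \emph{critical} if $\langle f,g-f\rangle\le0$ for all $g\in K$. This is the maximum principle for the problem $J\to\max$. The next lemma recovers the second family of extremals in~\cite[Theorem~6]{ALS1}.

\begin{lemma}\label{lem:crit}
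The critical points in $K_{>c_*}$ are exactly the zigzags in $K$ without long arcs.
\end{lemma}
\begin{proof}
For a zigzag without long arcs we have $u\vp=|\vp|$ by \eqref{phi}. So it is critical by \eqref{parts}.

Conversely, let $f$ be critical and $J(f)>c_*$. The concave function $\omega\mapsto\max\{\langle f,g\rangle\mid g\in\B,\ \pi_3(g)=\omega\}$ on $C_3$ has a supergradient at the interior point $\pi_3(f)$. So there is a function $\vp=F_f+p$, $\deg p\le2$, such that $f$ maximizes $\int\vp\dot g$ over $g\in\B$. That is, $u\vp=|\vp|$ a.e. Put $\sigma=\ddot p$, so that $\ddot\vp=\sigma-u$.

If $\sigma\ge1$, then $\vp$ is convex. We have $u=-1$ on the interval $\{\vp<0\}$, and $u=1$ a.e.\ outside it, because $u=\sigma$ a.e.\ on $\{\vp=0\}$. Thus $f\in P_2$, which is excluded. The case $\sigma\le-1$ is symmetric. So $|\sigma|<1$.

The function $\dot\vp^2/2+|\vp|-\sigma\vp$ is Lipschitz and has zero derivative a.e. Hence it equals a constant $A^2/2$ with $A\ge0$. If $A=0$, then $\vp\equiv0$, and \eqref{parts} gives $J(g)=J(f)+\|g-f\|^2$ on $K$, contrary to $J(f)>c_*$. So $A>0$. The function $e=-\dot\vp$ satisfies $|e|\le A$, with equality at the zeros of $\vp$. These zeros are therefore simple, and $u=\sgn\vp$ switches at those that lie in $(0,1)$. There are at least three switchings, and the inner arcs have the durations $2A/(1\mp\sigma)$. Thus $f$ is a zigzag without long arcs.
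\end{proof}

Near a critical point, the retraction of Corollary~\ref{cor:cells} does not decrease $J$.

\begin{lemma}\label{lem:local}
Let $f\in K$ be a zigzag without long arcs, $D(f)=D_N^{\eps}$ and $r=r_N^{\eps}$. Then $\langle g,r(g)-g\rangle\ge0$ for all $g\in K$ sufficiently close to $f$.
\end{lemma}
\begin{proof}
By \eqref{phi}, the zeros of $\vp$ on $[0,1]$ are the switching times of $f$ and those ends of $[0,1]$ where the outer arc is full. There are $N$ of them, $\tau_1<\dots<\tau_N$, and all are simple.

They form the only parameter vector \eqref{param} that represents $f$ in $P_N^\eps$. Indeed, each switching of $f$ requires one parameter, and the initial value of the control and the parity of $N$ force the remaining parameters to be the indicated ends. By compactness, the parameters $s_1\le\dots\le s_N$ of $r(g)$ tend to $\tau_1,\dots,\tau_N$ as $g\to f$.

For $g$ close to $f$ the $s_i$ are distinct. Let $p_g$ be the polynomial of degree less than $N$ such that $\vp_g=F_g+p_g$ vanishes at all $s_i$. Since $N\ge3$, uniqueness and continuity of interpolation give $\vp_f=\vp$, and $\vp_g\to\vp$ in $C^1[0,1]$ as $g\to f$. So for $g$ close to $f$ the function $\vp_g$ has simple zeros at the $s_i$ and no other zeros, and $\sgn\vp_g$ is the control of $r(g)$. Since $\pi_N(r(g))=\pi_N(g)$, formula \eqref{parts} gives
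$$
\langle g,r(g)-g\rangle=\int\big(|\vp_g|-\vp_g\,\dot g\big)\,dt\ge0 .\qedhere
$$
\end{proof}

\section{Superlevel sets}

\subsection{Cells contained in a superlevel set}

For $c>c_*$, let $\Sigma(c)$ be the union of the cells contained in $K_{\ge c}$, and let $\Sigma^\circ(c)$ be the union of the cells contained in $K_{>c}$. Both cells $D_n^\pm$ lie in each of the cells $D_{n+1}^\pm$. Hence each of these unions is empty, a ball $D_n^\eps$, or a sphere $\Sigma_n$. Denote by $\Gamma_i$ the finite, possibly empty, set of critical points on the level $J=c_i$.

\begin{lemma}\label{lem:step}
We have $\Gamma_i\subset\Sigma(c_i)$. For $f\in\Gamma_i$, the cell $D(f)$ is a neighborhood of $f$ in $\Sigma(c_i)$. The inclusion $\Sigma^\circ(c_i)\subset\Sigma(c_i)\setminus\Gamma_i$ is a homotopy equivalence.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:min}, every zigzag $f$ on the level $c_i$ satisfies $f\in D(f)\subset\Sigma(c_i)$. This gives the first claim. For the other claims we distinguish two cases.

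\emph{Case 1: some zigzag $f$ on the level $c_i$ has an outer arc that is not short.} Let $(n,\eps)$ be its type. By Lemma~\ref{lem:first}$(b)$, the other cell of the same dimension as $D(f)$ does not lie in $K_{\ge c_i}$. Hence $\Sigma(c_i)=D(f)$. The only point of this ball on the level $c_i$ is $f$, and it is a boundary point. So $\Gamma_i\subset\{f\}$, and $\Sigma(c_i)\setminus\Gamma_i$ is contractible. The set $\Sigma^\circ(c_i)$ is the union of the cells that do not contain $f$. This is the ball $D_n^{-\eps}$, which is also contractible.

\emph{Case 2: all zigzags on the level $c_i$ have two short outer arcs.} All of them belong to $\Gamma_i$. Let one of them have $n$ switchings. Proposition~\ref{prop:min} and Lemma~\ref{lem:first}$(b)$ give
$$
\Sigma_{n-1}\subset\Sigma^\circ(c_i)\subset\Sigma(c_i)\subset\Sigma_n .
$$
So all points of $\Gamma_i$ have $n$ switchings and are interior points of the hemispheres $D_n^\pm$. A hemisphere lies in $\Sigma(c_i)$ but not in $\Sigma^\circ(c_i)$ exactly when the minimum of $J$ on it is $c_i$, that is, when it contains a point of $\Gamma_i$. This point is unique, and the hemisphere punctured at it deformation retracts onto $\Sigma_{n-1}$.
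\end{proof}

\subsection{Deformations}

Let $\pr:L^2\to K$ be the nearest point projection, and put $V(g)=\pr(2g)-g$. This vector field on $L^2$ is Lipschitz. The inequality $\langle2g-\pr(2g),g'-\pr(2g)\rangle\le0$, $g'\in K$, characterizes the projection. For $g\in K$ it shows that $V(g)=0$ exactly when $g$ is critical, and that
\begin{equation}\label{V}
\langle g,V(g)\rangle\ge\|V(g)\|^2 .
\end{equation}

\begin{lemma}\label{lem:flow}
The set $K_{\ge c_i}$ is a strong deformation retract of $K_{>c_{i+1}}$, by a deformation along which $J$ does not decrease.
\end{lemma}
\begin{proof}
The equation $dg/d\tau=V(g)$ preserves $K$ for $\tau\ge0$, since
$g(\tau)=\mathrm e^{-\tau}g(0)+\int_0^\tau \mathrm e^{s-\tau}\pr(2g(s))\,ds$ is an average of points of $K$. By \eqref{V}, $dJ/d\tau\ge2\|V\|^2$. We stop each trajectory as soon as it lies in $K_{\ge c_i}$.

Let $f\in\Gamma_i$. For all small $\delta>0$, the compact set $\{g\in K\mid\delta\le\|g-f\|\le2\delta\}$ contains no critical points, so $\|V\|\ge\kappa>0$ on it. Crossing this set increases $J$ by at least $2\kappa\delta$. Therefore
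\begin{equation}\label{trap}
\text{a stopped trajectory that enters }\{\|g-f\|<\delta,\ J>c_i-2\kappa\delta\}\text{ stays within }2\delta\text{ of }f.
\end{equation}

Suppose that a trajectory in $K_{>c_{i+1}}$ never stops. Then $\int_0^\infty\|V\|^2d\tau<\infty$, so the trajectory accumulates at a critical point with $c_{i+1}<J\le c_i$. By Lemma~\ref{lem:crit} this point lies in $\Gamma_i$, and by \eqref{trap} the trajectory converges to it.

So the stopped flow extends to $[0,\infty]\times K_{>c_{i+1}}$. We check continuity near the trajectory of a point $g$ with $J(g)\le c_i$; the other points have fixed neighborhoods. If the trajectory ends at a noncritical point, then $dJ/d\tau>0$ there, and the stopping time is continuous at $g$. If it ends at a point of $\Gamma_i$, continuity follows from \eqref{trap} and from continuous dependence on initial data over finite time intervals.
\end{proof}

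\begin{prop}\label{prop:skeleton}
For every $c>c_*$, the inclusion $\Sigma(c)\subset K_{\ge c}$ is a homotopy equivalence.
\end{prop}
\begin{proof}
We argue by induction on $i$, with the hypothesis that $\Sigma^\circ(c_i)\subset K_{>c_i}$ is a homotopy equivalence. A maximum point of $J$ on $K$ is critical, so $\max_KJ=c_1$. Thus for $i=1$ both sets are empty, and the proposition is trivial for $c>c_1$.

Write $\Sigma=\Sigma(c_i)$, $W=K_{\ge c_i}$ and $\Gamma=\Gamma_i$. By \eqref{V}, the homotopy $g+sV(g)$, $0\le s\le1$, preserves both $K_{>c_i}$ and $W\setminus\Gamma$, and at $s=1$ it maps the second set into the first. So $K_{>c_i}\subset W\setminus\Gamma$ is a homotopy equivalence. By the inductive hypothesis and Lemma~\ref{lem:step},
\begin{equation}\label{punctured}
\Sigma\setminus\Gamma\subset W\setminus\Gamma\quad\text{is a homotopy equivalence.}
\end{equation}

Choose disjoint neighborhoods $U_f$ in $W$ of the points $f\in\Gamma$, so small that Lemma~\ref{lem:local} holds in $U_f$ and $U_f\cap\Sigma\subset D(f)$. Let $\chi_f:W\to[0,1]$ be continuous, supported in $U_f$, and equal to $1$ near $f$. With $r$ as in Lemma~\ref{lem:local}, put
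$$
H_s(g)=g+s\chi_f(g)\big(r(g)-g\big)\ \text{ in }U_f,\qquad H_s(g)=g\ \text{ elsewhere},\qquad 0\le s\le1 .
$$
By that lemma, $J(H_s(g))>J(g)$ whenever $H_s(g)\ne g$. So $H_s$ preserves $W$ and $W\setminus\Gamma$. It fixes $\Sigma$ pointwise, and $H_1$ maps a neighborhood of $\Gamma$ into $\Sigma$.

Let $\alpha:(I^k,\partial I^k)\to(W,\Sigma)$ be a map of a cube, $k\ge0$. It is homotopic to $\beta=H_1\circ\alpha$ relative to $\partial I^k$. The map $\beta$ sends a neighborhood of the compact set $\beta^{-1}(\Gamma)=\alpha^{-1}(\Gamma)$ into $\Sigma$. Subdivide $I^k$ into cubes so small that the union $L'$ of those meeting $\beta^{-1}(\Gamma)$ is mapped into $\Sigma$. Let $L$ be the union of the other cubes.

Then $\beta$ maps the pair $(L,L\cap(L'\cup\partial I^k))$ into $(W\setminus\Gamma,\Sigma\setminus\Gamma)$. By \eqref{punctured} and the compression lemma~\cite[Lemma~4.6]{Hatcher}, $\beta|_L$ can be deformed into $\Sigma$ relative to $L\cap(L'\cup\partial I^k)$. Hence $\alpha$ can be deformed into $\Sigma$ relative to $\partial I^k$, and $\Sigma\subset W$ is a weak homotopy equivalence.

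By Lemma~\ref{lem:flow}, $W$ is a retract of an open subset of the convex set $K$. So it is an absolute neighborhood retract (ANR) and has the homotopy type of a CW complex. By Whitehead's theorem, $\Sigma\subset W$ is a homotopy equivalence.

Finally, let $c_{i+1}<c\le c_i$. Then $\Sigma(c)=\Sigma^\circ(c_{i+1})=\Sigma$ by Corollary~\ref{cor:values}, and both $K_{\ge c}$ and $K_{>c_{i+1}}$ deformation retract onto $W$ by Lemma~\ref{lem:flow}. This proves the proposition for such $c$, and the inductive hypothesis for $i+1$.
\end{proof}

\begin{remark}
If $\Gamma_i=\emptyset$, then the proof shows that $K_{>c_i}$ and $K_{\ge c_i}$ are homotopy equivalent. So the homotopy type of $K_{\ge c}$, $c>c_*$, can change only at the levels of zigzags without long arcs.
\end{remark}

\section{Topology of the space of minimizers}

\subsection{Homotopy type}

Denote by $Z_n^\eps\subset\A$ the set of endpoints of all zigzags of type $(n,\eps)$. The equations of these sets are given in Sec.~7. To a point $q=(x,z,v,w)\in\A$ we assign the open ray
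$$
\rho(q)=\{(x,z,v',w)\mid v'<v\}.
$$

\begin{theorem}\label{th:homotopy}
Let $q\in\A$. If $\rho(q)$ meets none of the sets $Z_n^\pm$, then $\Omega(q)$ is a point. Otherwise, let $n$ be the least number such that $\rho(q)$ meets $Z_n^+\cup Z_n^-$.
\begin{itemize}
\item[$(a)$] If $\rho(q)$ meets only one of the sets $Z_n^+$, $Z_n^-$, then $\Omega(q)$ is contractible.
\item[$(b)$] If $\rho(q)$ meets both, then $n\ge4$, and $\Omega(q)$ is homotopy equivalent to the sphere $S^{n-4}$.
\end{itemize}
\end{theorem}
\begin{proof}
The ray meets $Z_n^\eps$ exactly when $K$ contains a zigzag of type $(n,\eps)$ with $J<c$. If $K$ is a point or $c=c_*$, there is no such zigzag, and $\Omega(q)$ is a point. In the remaining case such zigzags exist by Corollary~\ref{cor:values}. Then $\Omega(q)$ is homotopy equivalent to $\Sigma(c)$ by Lemma~\ref{lem:radial} and Proposition~\ref{prop:skeleton}.

By Lemma~\ref{lem:first}$(a)$ and the choice of $n$, we have $\Sigma_{n-1}\subset K_{\ge c}$. For the same reason, $D_n^\eps\subset K_{\ge c}$ exactly when $\rho(q)$ misses $Z_n^\eps$. Every cell of higher dimension contains both $D_n^\pm$, so it does not lie in $K_{\ge c}$. Thus $\Sigma(c)$ is one of the balls $D_n^\pm$ in case $(a)$, and it is the sphere $\Sigma_{n-1}$ in case $(b)$. In the latter case $n\ne3$, since $\Sigma_2$ is empty and $\Omega(q)$ is not.
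\end{proof}

\subsection{Homeomorphism type}

We use two theorems on $Q$-manifolds, i.e., separable metric spaces that are locally homeomorphic to the Hilbert cube $Q$.
\begin{itemize}
\item (Toru\'nczyk~\cite{Tor}) A compact ANR $X$ is a $Q$-manifold if, for every $k$, any two maps $I^k\to X$ can be uniformly approximated by maps with disjoint images.
\item (Chapman~\cite{Chapman}) A homotopy equivalence of compact $Q$-manifolds with zero Whitehead torsion is homotopic to a homeomorphism.
\end{itemize}

\begin{theorem}\label{th:homeo}
Suppose that $q\in\A$ lies on none of the sets $Z_j^\pm$, and that $\rho(q)$ meets at least one of them. These conditions hold for almost every $q\in\A$. Then $\Omega(q)$ is homeomorphic to $Q$ in case $(a)$ of Theorem~$\ref{th:homotopy}$, and to $S^{n-4}\times Q$ in case $(b)$.
\end{theorem}
\begin{proof}
The conditions mean that $\pi_3(K)\notin\partial C_3$ and $c\notin\{c_*,c_1,c_2,\dots\}$. So they exclude a null set of lines parallel to the $v$-axis, and countably many points of $\A$ on each of the other lines.

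By Lemma~\ref{lem:crit}, the field $V$ does not vanish on the compact set $\Omega=\Omega(q)$. Define a retraction $R$ of a neighborhood of $\Omega$ in $K$ onto $\Omega$ as follows. If $J(g)\ge c$, move $g$ towards $f_*$ until $J=c$. If $J(g)\le c$, move $g$ towards $\pr(2g)$ until $J=c$; by \eqref{V}, this is possible near $\Omega$ and depends continuously on $g$. In particular, $\Omega$ is an ANR.

After shrinking the neighborhood, we have $R(g)=(1-s)g+sg'$ with $g'\in K$ and $0\le s<1/2$. If the control of $g$ is two-valued, it is then the sign of the control of $R(g)$. So $R$ is injective on the functions with two-valued controls.

Since $\pi_3(K)$ is interior to $C_3$, there is $f_0\in K$ with $\|\dot f_0\|_\infty<1$. For small $\delta>0$ and large $N$, consider the maps
$$
\Phi^\pm:\Omega\to\Omega,\qquad \Phi^\pm(g)=R\Big(r_N^\pm\big((1-\delta)g+\delta f_0\big)\Big).
$$
By Corollary~\ref{cor:cells}, they are defined and arbitrarily close to the identity. The control of $(1-\delta)g+\delta f_0$ is not two-valued. So by Lemma~\ref{lem:markov}$(a)$, the image of this function under $r_N^\pm$ has type $(N,\pm1)$. Therefore $\Phi^+$ and $\Phi^-$ have disjoint images, and $\Omega$ is a $Q$-manifold by Toru\'nczyk's theorem.

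By Theorem~\ref{th:homotopy}, $\Omega$ is homotopy equivalent to the compact $Q$-manifold $Q$ or $S^{n-4}\times Q$. The fundamental group of each component is trivial or infinite cyclic, and such groups have trivial Whitehead group. Chapman's theorem completes the proof.
\end{proof}

\begin{remark}
In the setting of Theorem~\ref{th:homeo}, suppose that $n\ge4$. Then $J>c$ on the nonempty set $\Sigma_{n-1}$, and the connected set $D_n^\eps$ meets $\Omega(q)$ exactly when $\rho(q)$ meets $Z_n^\eps$. So $n$ is the least number of switchings of a minimizer to $q$ with two-valued control. Case $(b)$ occurs exactly when there are minimizers with $n$ switchings for both initial values of the control.
\end{remark}

\section{Explicit description}

\subsection{Endpoints of zigzags}

All zigzags end in the domain $|x|<1$. For $f\in\B$ with $|f(1)|<1$, put
$$
\xi(t)=\frac{t+f(t)}{1+x},\qquad\eta(t)=\frac{t-f(t)}{1-x}.
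$$
This is a monotone curve from $(0,0)$ to $(1,1)$, horizontal where $u=1$ and vertical where $u=-1$. Consider the integrals
$$
m=\int\xi\,d\eta,\qquad a=\int\xi(1-\xi)\,d\eta,\qquad b=\int\eta(1-\eta)\,d\xi .
$$
Substituting $\xi,\eta$ into $\dot z=(f-tu)/2$ and $\dot v\pm\dot w=(f^2+t^2)(1\mp u)/2$, we express them through the endpoint:
\begin{equation}\label{mab}
m=\frac12+\frac{2z}{1-x^2},\qquad
a=m-\frac{12(v+w)-(1-x)^3}{3(1+x)^2(1-x)},\qquad
b=1-m-\frac{12(v-w)-(1+x)^3}{3(1+x)(1-x)^2}.
\end{equation}
So $(x,m,a,b)$ are coordinates in the domain $|x|<1$. As $v$ increases with $x,z,w$ fixed, $m$ is constant, while $a$ and $b$ decrease with nonzero speed.

\begin{prop}\label{prop:walls}
In the domain $|x|<1$, the sets $Z_{2j}^+$, $j\ge2$, and $Z_{2j+1}^-$, $j\ge1$, are given by
\begin{align*}
Z_{2j}^+:&\quad m(1-m)-a=\frac{3j^2}{j^2-1}\,b^2,&&0<b<\frac{j+1}{3j}\min(m,1-m),\\
Z_{2j+1}^-:&\quad(m-a)(m-b)=\frac{2(2j+1)^2}{9j(j+1)}\,m^3,&&\frac{j-1}{3j}\,m<a<m,\quad\frac{j-1}{3j}\,m<b<m .
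\end{align*}
The sets $Z_{2j}^-$ and $Z_{2j+1}^+$ are obtained by the substitution $(m,a,b)\mapsto(1-m,b,a)$.
\end{prop}
\begin{proof}
A zigzag of type $(2j,1)$ has $j$ vertical segments of length $1/j$. Their abscissas form an arithmetic progression with mean $m$ and some difference $h>0$. The variance of the progression is $m(1-m)-a=h^2(j^2-1)/12$. Also
$$
b=h\sum_{i=1}^{j-1}\frac ij\Big(1-\frac ij\Big)=\frac{h(j^2-1)}{6j}.
$$
The only constraint on $m$ and $h$ is that the outer arcs have positive length, i.e., $h(j-1)/2<\min(m,1-m)$. Eliminating $h$, we get the first formula.

A zigzag of type $(2j+1,-1)$ has $j$ inner horizontal segments of length $h$ and $j$ inner vertical segments of length $h'$. The only constraints are $0<h<1/j$ and $0<h'<1/j$. The inner vertical segments have the abscissas $h,2h,\dots,jh$. Hence
$$
m=\frac{j(j+1)}2hh',\qquad m-a=\int\xi^2d\eta=\frac{2j+1}3\,mh,\qquad m-b=\int(1-\eta)^2d\xi=\frac{2j+1}3\,mh' .
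$$
Eliminating $h$ and $h'$, we get the second formula. Finally, the symmetry $f\mapsto-f$ interchanges $\xi$ and $\eta$.
\end{proof}

Thus to test whether $\rho(q)$ meets a set $Z_n^\eps$, one solves a quadratic equation and checks a few inequalities.

\subsection{Spheres of all dimensions}

For $n\ge3$ put
$$
v_n=\begin{cases}
\dfrac1{12}\Big(1+\dfrac{n}{\sqrt{n^2-1}}\Big),&n\text{ odd},\\[3mm]
\dfrac{3n^2-2-\sqrt{(n^2-1)(n^2-4)}}{12n^2},&n\text{ even}.
\end{cases}
$$
In both cases $v_n=\frac16+\frac1{24n^2}+O(n^{-4})$.

\begin{theorem}\label{th:all}
The sequence $v_n$ is strictly decreasing. Let $k\ge0$, and let $q$ be the point with $y=1$, $x=z=w=0$ and $v_{k+4}<v\le v_{k+3}$. Then $q\in\A$, and $\Omega(q)$ is homotopy equivalent to $S^k$. If $v<v_{k+3}$, then $\Omega(q')$ is homeomorphic to $S^k\times Q$ for all $q'$ in a neighborhood of $q$ in $M$.
\end{theorem}
\begin{proof}
On the $v$-axis we have $m=1/2$ and $a=b=5/6-4v$. For odd $n$, the equations of both sets $Z_n^\pm$ become $(4v-\frac13)^2=\frac{n^2}{9(n^2-1)}$. The inequalities become $0<4v-\frac13<\frac{n}{3(n-1)}$. For even $n$, the equations become $\frac14-a=\frac{3n^2}{n^2-4}a^2$. The positive root is less than $1/6$, so it satisfies the inequalities. In both cases the unique solution is $v=v_n$.

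A zigzag with $n+1$ switchings is the unique minimizer of $J$ on a cell containing $\Sigma_n$, so $v_{n+1}<v_n$. Since $K$ is connected, $\A$ contains the segment between any two of its points on a line parallel to the $v$-axis. Thus $q\in\A$, and Theorem~\ref{th:homotopy}$(b)$ applies with $n=k+4$.

By Proposition~\ref{prop:walls} and \eqref{mab}, the $v$-axis crosses each hypersurface $Z_n^\pm$ transversally. So a nearby parallel line crosses $Z_3^\pm,\dots,Z_{k+4}^\pm$ at nearby points. By Proposition~\ref{prop:min}, it has no other intersections with these hypersurfaces, and the zigzags with more switchings have smaller $v$. Hence, if $v<v_{k+3}$, Theorem~\ref{th:homeo} applies with $n=k+4$, in case $(b)$, to all points of $\{y=1\}$ near $q$. Dilations give a neighborhood in $M$.
\end{proof}

To bound the dimension, we use the polynomial
$$
\Delta(q)=2v-\frac13-\Big(z+\frac x2\Big)^2-3\Big(2w-z+\frac x2+\frac{x^3}3\Big)^2 .
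$$
By \eqref{endpoint}, $\Delta(q)$ is the squared $L^2$-distance from any $f\in\Omega(q)$ to the space of affine functions. So on $\A$ it vanishes exactly at the endpoints of constant controls. These are the points of $\A$ on the abnormal manifold of~\cite[Sec.~4]{ALS1}.

\begin{prop}\label{prop:bound}
If $q\in\A$ and $\Omega(q)$ is homotopy equivalent to $S^k$, then $4(k+1)^2\Delta(q)\le1$.
\end{prop}
\begin{proof}
We have $\Sigma(c)=\Sigma_{k+3}$. Let $c_i\ge c$ be the minimum of $J$ on this sphere. Then $\Sigma(c_i)=\Sigma_{k+3}$ is not a ball, so Case 2 of Lemma~\ref{lem:step} holds, with $n=k+3$. Thus the level $c_i$ contains a zigzag $f$ with $k+2$ inner arcs and $|e|\le A$.

These arcs include at least $(k+1)/2$ disjoint pairs of consecutive arcs. Each pair lasts $4A/(1-\sigma^2)\ge4A$, so $2(k+1)A\le1$. The polynomial $\Delta$ increases with $v$, and its value at the endpoint of $f$ is at most $\|e\|^2\le A^2$. Hence $\Delta(q)\le A^2$.
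\end{proof}

The order of this bound is sharp: in Theorem~\ref{th:all} we have $k^2\Delta(q)\to1/12$ as $k\to\infty$.

\subsection{Cut time}

The following statement confirms the numerical observation in~\cite[Sec.~6.2]{ALS1}.

\begin{corollary}\label{cor:cut}
Let $u$ take the values $1,-1,1,-1$ on intervals of positive durations $T_b,T_1,T_2,T_e$ with sum $1$. Its trajectory maximizes $v$ among the trajectories with $u_2\equiv1$ and the same final $x,y,z,w$ if and only if
$$
T_e\le\frac{T_2-T_b}{T_2+T_b}\,T_1 .
$$
In this case it ends on the boundary of $\A$ in $\R^4$.
\end{corollary}
\begin{proof}
The trajectory $f$ is the only point of $D_3^+$. Let $f^-$ be the point of $D_3^-$. Since $\max_KJ=c_1$ is the largest of the minima on the cells, it equals $\max(J(f),J(f^-))$.

The product $(m-a)(m-b)=\int\xi^2d\eta\cdot\int(1-\eta)^2d\xi$ strictly increases with $J$ on $K$, and it equals $m^3$ at $f^-$. At $f$ we have $a,b>0$, and the equation of $Z_3^+$ reads $a+b=m(1-m)+ab/(1-m)$. Hence at $f$
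$$
(m-a)(m-b)-m^3=ab\,\frac{1-2m}{1-m}.
$$
So $J(f)\ge J(f^-)$ exactly when $m\le1/2$. It remains to substitute $1-m=\dfrac{T_1T_2}{(T_1+T_e)(T_b+T_2)}$.
\end{proof}

\begin{remark}
The proof shows that $J(f)\ne J(f^-)$ whenever $z\ne0$. Between these two levels, case $(a)$ of Theorem~\ref{th:homotopy} holds with $n=3$. So the Hilbert cube itself also occurs on an open set of endpoints.
\end{remark}

\section{Conclusion}

We have described the space of minimizers to every point of the Cartan group that is reached by a singular trajectory. The following questions are left open:
\begin{itemize}
\item the topology of $\Omega(q)$ for the other points of the group, where all minimizers have a bounded number of arcs~\cite{ALS2};
\item the homeomorphism type of $\Omega(q)$ for $q$ on the hypersurfaces $Z_n^\pm$, where Theorem~\ref{th:homotopy} gives only the homotopy type;
\item the homotopy types that occur for singular minimizers in free Carnot groups of rank 2 and step at least 4.
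\end{itemize}

\end{document}
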